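\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\I}{\mathcal I}
\setlist[enumerate]{label=(\alph*)}

\title{Slow convergence of random-order best-response dynamics in public good games on a whole interval of externality factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow convergence of best-response dynamics in public good games on networks has been linked to critical values of the externality factor $\delta$. We show that it cannot always be avoided by changing $\delta$. For every $a\in(0,3/10)$ we construct unweighted networks on $n$ agents, with unbounded degrees, each of which is slow for \emph{every} $\delta\in[a,3/10]$. From the zero profile or a uniformly random profile, with high probability, some agent keeps the maximal activity level for $\exp(n^{c})$ rounds and is inactive in the long run, where $c=c(a)>0$. Moreover, for every small $\epsilon$, a single network with $\poly(\log(1/\epsilon))$ agents needs at least $\epsilon^{-1+o(1)}$ rounds, throughout the interval, to bring all agents within $\epsilon$ of their best responses. The cause is that the dynamics can measure $\delta$ to exponential precision and then activate a subgraph which is almost critical for the measured value.
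\end{abstract}

\section{Introduction}

A farmer who tries out a new crop, or a firm that repairs shared software, makes an effort that also serves its neighbors and reduces their need to act. Public good games on networks model such situations~\cite{BK07,BKD14}. In the standard version best responses are linear, and one number, the externality factor $\delta$, measures how far the effort of a neighbor replaces one's own. The game has a potential, so agents who take turns playing best responses approach equilibrium. Whether equilibrium is a useful prediction depends on how long this takes.

Misiak and Dziubi\'nski~\cite{MD26} study this question by fixing a network and plotting the convergence time against $\delta$. Their plots have peaks, which they trace to subgraphs of active agents that are close to losing stability. A given subgraph has stability margin between $0$ and $\mu$ only on a window of values of $\delta$ of length at most $\mu$. One may therefore hope that very slow convergence is a coincidence between the network and the externality factor, and that on each network the dynamics converges in polynomial time for most $\delta$.

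We show that this is false. A network of moderate size contains exponentially many subgraphs, their windows can cover an interval, and the dynamics itself can find a subgraph whose window contains $\delta$.

\subsection{Related literature}

Bramoull\'e, Kranton and D'Amours~\cite{BKD14} relate uniqueness and stability of equilibria to the lowest eigenvalues of the network and of its active part. The closest work to ours is~\cite{MD26}. It bounds the local rate of random-order dynamics in terms of the latter eigenvalue and identifies \emph{reshuffles}, in which inactive agents become active after the play seems to have converged. For $\delta$ between the inverse of the golden ratio and $1$, it constructs chains of reshuffles whose duration, from a prepared initial profile, is at least linear in the number of agents.

The dynamics is coordinate ascent on a quadratic function. Error bounds give eventual linear convergence of such methods, with constants that depend on the instance~\cite{LT93}. When weights can be chosen freely, finding a stationary point of a quadratic program is CLS-complete~\cite{FGHS24}, and symmetric analog neural networks can have exponentially long transients~\cite{SO03}. We have no weights to choose, and the graph must be fixed before the only numerical parameter is known.

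This order of choices comes from smoothed analysis~\cite{ST04}. Random perturbations make improvement dynamics polynomial or quasi-polynomial in cut games~\cite{ER17,ABPW17} and in network coordination games with a bounded number of actions~\cite{BKM20}; see also~\cite{GGM22}. Those results perturb all weights independently. We keep the network unweighted and allow any variation of the common factor $\delta$ within an interval.

Several ingredients of our construction have earlier sources. The greedy choice of a caterpillar with a prescribed extreme eigenvalue is due to Shearer~\cite{Sh89}. Attaching large cliques to control the lowest eigenvalue goes back to Hoffman~\cite{Ho77}. Our logic gates use the fact that greedy independent sets simulate circuits~\cite{Co85}. Extracting the digits of a real parameter is a theme of analog computation~\cite{SS94,BCLT08}, and feedback that tunes a system to the edge of instability is studied in~\cite{MS03}. Here the measurement, the computation, the timing and the initialization must all be carried out by identical agents who move in random order.

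\subsection{Our contribution}

Fix $a\in(0,3/10)$. Theorem~\ref{th:main} gives, for each large $m$, one connected graph with $\poly(m)$ agents on which the active set changes after $2^m/\poly(m)$ rounds, for every $\delta\in[a,3/10]$. The same bound holds for the stopping criterion of~\cite{MD26} with tolerance $2^{-m}/\poly(m)$. Both bounds hold with high probability, from the zero profile and from a uniformly random profile. Hence drawing $\delta$ at random from this interval, with any distribution, does not yield a convergence time polynomial in the number of agents and $\log(1/\epsilon)$.

The method also bears on equilibrium selection. Theorem~\ref{th:digits} shows that, on the same interval and outside a set of exponentially small measure, the long-run action of an agent can be any efficiently computable Boolean function of the first $m$ binary digits of $\delta$.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:analysis} states the results and describes the construction, and Section~\ref{sec:summary} discusses their scope. All proofs are in the Appendix.

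\section{Preliminaries}\label{sec:prelim}

\subsection{The model}

There are $n$ agents, placed at the vertices of a simple undirected graph with adjacency matrix $G$. Agent $i$ chooses an activity level $x_i\in[0,1]$ and is \emph{active} if $x_i>0$. We call $\delta\sum_j g_{ij}x_j$ the \emph{load} on $i$. Her best response is
\[
f_i(x)=\max\Bigl(0,\;1-\delta\sum_j g_{ij}x_j\Bigr),
\]
and an equilibrium is a fixed point of $f$. The potential of the game~\cite{BKD14} is
\[
V(x)=\mathbf 1^\top x-\tfrac12x^\top Bx,\qquad B=I+\delta G .
\]
Since $B_{ii}=1$, a best response that changes $x_i$ by $s$ raises $V$ by at least $s^2/2$. We write $|\cdot|$ for the Euclidean norm and $x(U)=\sum_{i\in U}x_i$.

\subsection{Best-response dynamics}

In each step a uniformly random agent is \emph{updated}, that is, she switches to her best response. A \emph{round} is $n$ steps. A \emph{standard start} is either the zero profile or a profile with independent uniform coordinates.

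In the proofs each agent is updated at the points of her own Poisson process of rate $1$. This produces the same sequence of profiles, and the number of steps up to time $t$ is Poisson with mean $nt$. A set of agents is \emph{isolated} during a period if all their other neighbors play $0$. It then follows the dynamics of the game on the subgraph that it induces.

\subsection{The criterion for convergence}

As in~\cite{MD26}, let $d(x)=\|x-f(x)\|_\infty$. The \emph{time to convergence} $T_\epsilon$ is the number of rounds until $d<\epsilon$ for the first time. Before then, each step raises $V$ by at least $\epsilon^2/(2n)$ in expectation. Since $V\le n/2$, from the zero profile we always have
\begin{equation}\label{eq:upper}
\mathbb E\,T_\epsilon\le n/\epsilon^2 .
\end{equation}
A superpolynomial lower bound on $T_\epsilon$ therefore requires a small tolerance. The time of the last change of the active set involves no tolerance, and we bound it as well.

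A \emph{$K$-sweep} of a game is a time interval with at most $K$ updates in which every agent is updated. We use the following standard estimates (cf.~\cite{LT93}).

\begin{lemma}\label{lem:sweep}
Consider a game with $n$ agents, who may also bear fixed nonnegative extra loads, included in $f$ and $V$.
\begin{enumerate}
\item A $K$-sweep that starts at $x$ raises $V$ by at least $d(x)^2/(2K)$.
\item If $B\succeq\kappa I$ with $\kappa>0$, then the equilibrium $x^*$ is unique and
\[
\tfrac{\kappa}{2}|x-x^*|^2\le V(x^*)-V(x),\qquad |x-x^*|\le 2n^{3/2}d(x)/\kappa .
\]
Each $K$-sweep divides $V(x^*)-V(x)$ by at least $1+\kappa/(nK)$.
\end{enumerate}
\end{lemma}

\section{Analysis}\label{sec:analysis}

Fix $a\in(0,3/10)$, which we may take to be rational, and put
\[
\I=[a,3/10],\qquad k=\lceil 1/a\rceil,\qquad r=\lceil 6/a^4\rceil,\qquad \eta=1/\delta-1 .
\]
For $\delta\in\I$ we have $\eta\ge7/3$. The integer $m$ is always large. Constants, including those in $O(\cdot)$ and $\poly(\cdot)$, may depend on $a$ but not on $m$ or $\delta$.

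\subsection{Main results}

\begin{thm}\label{th:main}
There are a constant $C$ and, for every large $m$, a connected graph $G_m$ with at most $m^C$ agents, constructible in time $\poly(m)$, with the following property. For every $\delta\in\I$ and either standard start, with probability at least $1-1/m$:
\begin{enumerate}
\item $T_\epsilon\ge 2^m/m^C$ for every $\epsilon\le 2^{-m}/m^C$;
\item some agent plays $1$ from round $m$ to round $2^m/m^C$, and plays $0$ from some later time on.
\end{enumerate}
\end{thm}

Part (a) shows that networks with $\poly(\log(1/\epsilon))$ agents can need $\epsilon^{-1+o(1)}$ rounds throughout $\I$. By~\eqref{eq:upper}, the exponent $1$ cannot be raised above $2$. The dependence of the graph on $a$ can be removed.

\begin{cor}\label{cor:all}
There is one sequence of graphs, the $n$th of which has $n$ agents, such that for every $\delta\in(0,3/10]$ there is $c>0$ with the following property. From either standard start, with probability tending to $1$, both $T_{2^{-n}}$ and the round of the last change of the active set are at least $\exp(n^c)$.
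\end{cor}

\begin{thm}\label{th:digits}
Let $\chi:\{0,1\}^*\to\{0,1\}$ be computable in polynomial time. For every large $m$ there is a graph with $\poly(m)$ agents, one of them distinguished, with the following property. Let $\delta\in\I$ be at distance at least $4^{-m}$ from $2^{-m}\mathbb Z$, and let $b$ be the string of its first $m$ binary digits. From either standard start, with probability at least $1-1/m$, the distinguished agent plays $\chi(b)$ at all times after $\poly(m)$ rounds.
\end{thm}

For example, if $\chi$ returns the last digit, the long-run action of one agent alternates between $0$ and $1$ exponentially many times as $\delta$ crosses $\I$.

The graph $G_m$ works in two phases. It first locates $\delta$ by binary search, where each comparison is a reshuffle that either happens or does not. It then activates a subgraph whose stability margin at $\delta$ is about $2^{-m}$. We describe the components in turn.

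\subsection{Tunable subgraphs}

Given a graph $H$ and positive integers $N_i$, we \emph{pad} $H$ by adding, for each vertex $i$, a set of $N_i$ new agents who form a clique with $i$ and have no other neighbors. Put
\[
e_i=\frac{\eta}{N_i+\eta},\qquad M=H+\operatorname{diag}(\eta+e_i).
\]
Padding makes the activity on $H$ small. It also lets us keep all vertices of $H$ active, whatever their degrees.

\begin{lemma}\label{lem:pad}
If $M\succeq\kappa I$ with $0<\kappa\le1$, then the padded graph has $B\succeq(\delta\kappa/4)I$. If moreover $M^{-1}e>0$, then all agents are active in the equilibrium $x^*$, and $\delta x^*_H=M^{-1}e$. In that case every $u\in[0,1]^H$ extends to a profile $x$ with
\[
V(x^*)-V(x)=\tfrac\delta2(u-x_H^*)^\top M(u-x_H^*).
\]
\end{lemma}

Each of the next two lemmas provides a fixed \emph{host} graph, from which an algorithm selects an induced subgraph. The inputs of the algorithms are rationals with $O(m)$ bits. The first subgraph, a union of padded paths, produces a prescribed load.

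\begin{lemma}[Ballast]\label{lem:ballast}
There are a host with $\poly(m)$ agents, some of them marked, and a polynomial-time algorithm which, given $\theta\in\I$ and $\tau\in[1/2,1]$, selects an induced subgraph with the following properties. For all $\delta\in\I$ it has $B\succeq\Omega(1)I$, and all its agents are active in the equilibrium $y^0$. If $U$ is its set of marked agents, the function $W(\delta)=\delta y^0(U)$ satisfies
\[
|W(\theta)-\tau|\le 2^{-3m},\qquad -\tfrac12\le W'\le O(1)\ \text{ on }\I .
\]
\end{lemma}

The second subgraph, a padded caterpillar, has a profile that is away from equilibrium and has almost the same potential.

\begin{lemma}[Resonator]\label{lem:res}
There are a host with $\poly(m)$ agents, among them $w$ and $w'$, and a polynomial-time algorithm which, given $\theta\in\I$, selects an induced subgraph containing $w$ and $w'$. For every $\delta\in\I$ with $|\delta-\theta|\le4^{-m}$, this subgraph has the following properties.
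\begin{enumerate}
\item $B\succeq 2^{-m}m^{-O(1)}I$. After deleting $w$ we have $B\succeq\Omega(1)I$.
\item All agents are active in the equilibrium $x^*$, and $\delta x^*_{w'}=(1+o(1))/m$.
\item Some profile $\bar x$ has $\bar x_w=0$, $\bar x_{w'}=2x^*_{w'}$ and $V(x^*)-V(\bar x)=O(2^{-m})$.
\end{enumerate}
\end{lemma}

\subsection{Reshuffles as measurements}

A \emph{star} is a copy of $K_{1,r}$, consisting of a \emph{hub} and $r$ \emph{leaves}. Let $A$ be a graph with $I+\delta A\succeq\kappa I$, where $0<\kappa\le1$, whose equilibrium $y^0$ has all agents active. Denote its potential by $V_A$. Join every leaf of a star to every agent of a marked set $U$ in $A$, and let $n$ be the size of the resulting graph. Define the \emph{margin}
\[
F=1-\delta-\delta y^0(U).
\]
When the hub plays $1$ and $A$ plays $y^0$, a leaf wants to become active exactly if $F>0$. The star turns the sign of $F$ into a visible outcome, even when $F$ is exponentially small.

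\begin{lemma}\label{lem:sensor}
\begin{enumerate}
\item Let $F<0$. Suppose that the hub plays $1$, the leaves play $0$, and $A$ plays $y$ with $V_A(y^0)-V_A(y)\le\kappa F^2/(2n)$. Then the star never changes its actions, even if the leaves bear varying nonnegative extra loads.
\item Let $F>0$. From any profile, after $\poly(n,K,1/\kappa)\log(2/F)$ disjoint $K$-sweeps, the hub plays $0$ and her best response is $0$ forever.
\end{enumerate}
\end{lemma}

\subsection{Networks that run programs}

A \emph{gate} consists of $k$ disjoint stars. It \emph{holds} an agent if that agent is adjacent to all its $k$ hubs. Held agents are never hubs, and the only neighbors of a hub are her own leaves and the agents held by her gate.

A gate is \emph{intact} if its hubs play $1$ while its leaves and held agents play $0$. Since $k\delta\ge1$, an intact gate stays intact until one of its leaves moves. A gate has \emph{tipped} if its hubs play $0$ from then on. It has \emph{fired} if, in addition, its leaves play $1$ from then on.

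A \emph{program} is a graph made of two kinds of gates, each assigned to a \emph{slot} in $\{1,\dots,S\}$.
\begin{itemize}
\item A \emph{logic gate} has a possibly empty set of \emph{inputs}, which are logic gates of earlier slots. Its leaves are adjacent to all leaves of its inputs. Its leaves may also be held by one sensor of an earlier slot.
\item A \emph{sensor} has a separate copy of a host for each of its stars. The leaves of the star are adjacent to the marked agents of that copy. Every host agent is held by one logic gate, and is \emph{released} if that gate fires.
\end{itemize}
There are no other edges. The next proposition supplies a program with its initial state and a clock.

\begin{prop}\label{pr:run}
Consider a program with $\poly(m)$ agents and slots, and an integer $D$ with $m\le D\le\poly(m)$. One can add $\poly(m)$ agents, obtaining a connected graph of some size $n$, and choose $h=\Theta(\log m)$, so that the following holds. For every $\delta\in\I$ and either standard start, with probability $1-O(m^{-2})$ there are times $m\le t_1<\dots<t_{S+1}\le\poly(m)$, with $t_{s+1}-t_s\ge D$, such that:
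\begin{enumerate}
\item In each \emph{epoch} $[jh,(j+1)h)$ that begins before $t_{S+1}$, every agent of the program is updated at least once and at most $3h$ times.
\item Every gate of slot $s$ is intact during $[3h,t_s]$.
\item After time $m$, the only agents of the program who bear load from the added agents are leaves. The leaves of slot $s$ bear no such load after $t_s+2h$.
\item Before time $t_{S+1}$ we have $d(x)>1/(10n)$.
\item Suppose that each sensor of a slot $s'<s$ either stays intact forever or has tipped by time $t_{s'+1}$. A logic gate of slot $s$ then fires by time $t_s+6h$ if none of its inputs has fired and its sensor, if it has one, has tipped. Otherwise it stays intact forever.
\end{enumerate}
\end{prop}

By (e), logic gates compute NOR and can read sensors. A program can therefore run any polynomial-time algorithm on the outcomes of earlier sensors, and release the subgraph of a later host that the algorithm selects. A ballast with $\tau=1-\theta$ has a margin with the sign of $\theta-\delta$, unless the two numbers are extremely close. This gives the binary search.

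In the last slot the program releases $w$ in a resonator tuned to the result of the search. The resonator then drifts from $\bar x$ to $x^*$ at exponentially small speed, and sets off a final reshuffle on the way.

\section{Summary of the results and discussion}\label{sec:summary}

The mechanisms of slow convergence found in~\cite{MD26} can cooperate. Reshuffles can select the active set in a way that depends on many digits of $\delta$, and the selected set can be almost critical. On the networks constructed here, the convergence time at small tolerance is then superpolynomial on a whole interval of externality factors.

The results also limit what simulations can certify. By~\eqref{eq:upper}, a simulation of $G_m$ from the zero profile with an inverse polynomial tolerance stops after polynomially many rounds in expectation. The last reshuffle comes exponentially later, and rerunning the simulation with other values of $\delta\in\I$ does not reveal it.

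These are worst-case statements. Our graphs are designed for the purpose and have large degrees, and we make no claim about random networks or about independent perturbations of individual payoffs. The bound $3/10$ comes from the construction, and we do not know how far it can be raised. Between the inverse of the golden ratio and $1$, stable active sets are disjoint unions of cliques~\cite{MD26}, so no resonator exists at a fixed $\delta$ in that range.

\appendix
\section{Proofs}

\subsection{Basic estimates}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $\Gamma$ be the gain in potential during a sweep, and $\Delta$ the sum of the absolute changes of actions. By Cauchy--Schwarz, $\Delta^2\le2K\Gamma$. Between any two moments of the sweep, each of $x_i-f_i(x)$ and $\partial_iV(x)$ changes by at most $\Delta$. The former vanishes right after an update of $i$, which gives (a).

In (b), equilibria are the points satisfying the first-order conditions for maximizing $V$ over $x\ge0$. Strong concavity gives uniqueness and the first inequality. Put $u=x-x^*$ and $v=x-f(x)$. As $f(x)$ is the projection of $x+\nabla V(x)$ on the orthant,
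\[
(v+\nabla V(x))^\top(x^*-f(x))\le0\le\nabla V(x^*)^\top(x^*-f(x)).
\]
Hence $(v-Bu)^\top(v-u)\le0$, so $\kappa|u|^2\le(1+\|B\|)|u||v|$. Since $\|B\|\le n$, the second inequality follows.

Now let $x$ be the profile at the end of a sweep. Comparison with the last update of $i$ gives $\partial_iV(x)\le\Delta$, and $|\partial_iV(x)|\le\Delta$ if $x_i>0$. Therefore
\[
V(x^*)-V(x)\le\Delta\sqrt n\,|u|-\tfrac\kappa2|u|^2\le\frac{n\Delta^2}{2\kappa}\le\frac{nK}{\kappa}\Gamma ,
\]
which is the last claim.
\end{proof}

\subsection{Tunable subgraphs}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Let $B'$ be the block of $B$ on the added agents. Then $B'\succeq(1-\delta)I$, and the rows of the agents added at $i$ sum to $\delta(N_i+\eta)$. For $u\in\mathbb R^H$, let $Pu$ assign $u_i/(N_i+\eta)$ to each agent added at $i$. Completing the square gives
\[
(u,z)^\top B(u,z)=\delta\,u^\top Mu+(z+Pu)^\top B'(z+Pu).
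\]
Since $\|P\|\le1$, we have $|(u,z)|\le2|(u,z+Pu)|$, which proves the first claim.

Given levels $u$ on $H$, the equations $(Bx)_j=1$ of the added agents say that those added at $i$ play $(1-\delta u_i)/(1+(N_i-1)\delta)$. The remaining equations then read $\delta Mu=e$. A positive solution has $(\eta+e_i)\delta u_i\le e_i$, so $\delta u_i<1$ and the added agents are active too. For any $u\in[0,1]^H$ the same formula defines a profile $x$. The displayed identity, applied to $x-x^*$, has vanishing last term and gives the stated difference of potentials.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ballast}]
Pad a path on $s$ vertices with $N_i=N=m^2$, and mark its first vertex. All $e_i$ have a common value $e=\Theta(1/N)$, and $M\succeq(\eta-2)I\succeq I/3$. Write $\eta+e=\rho+1/\rho$, where $a\le\rho\le0.57$. The solution of $Mu=e\mathbf 1$ is
\[
u_i=\frac{e}{\eta+e+2}\cdot\frac{(1-(-\rho)^i)(1-(-\rho)^{s+1-i})}{1+(-\rho)^{s+1}}>0 .
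\]
So Lemma~\ref{lem:pad} applies to any disjoint union of such paths, and a path of length $s$ contributes $W_s=u_1$ to $W$. We have $W_1=1/(N+1+\eta)$, which increases with $\delta$. Since $M^{-1}$ has absolute row sums at most $3$, both $W_s$ and $W_s'$ are $O(1/N)$, uniformly in $s$. For even $s$,
\[
W_\infty-W_s=\frac{e(1-\rho^2)}{\eta+e+2}\cdot\frac{\rho^s}{1-\rho^{s+1}} .
\]
Thus $\gamma_j=W_{6m}-W_{2j}=\Theta(\rho^{2j}/N)$ for $1\le j<3m$. Let $b$ be an integer constant that bounds $W_1/\gamma_1$ and all ratios $\gamma_j/\gamma_{j+1}$ on $\I$.

The algorithm evaluates these rational numbers at $\delta=\theta$. It starts with $3bm$ paths of length $6m$, which contribute $O(1/m)$ in total. It adds at most $2N$ paths of length $1$, until the total first reaches $\tau$. The excess over $\tau$ is now at most $W_1$. For $j=1,\dots,3m-1$ it shortens $\lfloor\text{excess}/\gamma_j\rfloor\le b$ of the paths of length $6m$ to length $2j$, which leaves an excess in $[0,\gamma_j)$. The final excess is below $2^{-3m}$.

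The paths of length $1$ contribute between $0$ and $O(1)$ to $W'$, and the others contribute $O(1/m)$ in absolute value. The host is a union of $3bm+2N$ padded paths of length $6m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
\emph{Construction.} We first work at $\delta=\theta$. Take a path $1,\dots,J$ with $q_j$ pendant vertices attached to vertex $j$. Let $H$ consist of two copies of this tree, with an edge between their first vertices $w$ and $w'$. Pad vertex $i$ with
\[
N_i=\lceil m\eta/(\eta+\deg i)\rceil .
\]
Then $e_i$ is a nondecreasing function of $\deg i$. Let $b\ge7/3$ be the diagonal entry of $M$ at a pendant vertex.

We choose the $q_j$ greedily, following~\cite{Sh89}. Put $p_0=1$ and
\[
p_j=\eta+e_j-\frac{q_j}{b}-\frac1{p_{j-1}},\qquad \pi_j=p_1\cdots p_{j-1},
\]
where $q_j$ is the largest nonnegative integer for which $p_j\ge0.57$. Let $J$ be the first index with $\pi_J^2\le2^{-m}$. Whether $j=J$ is known before $q_j$ is chosen, so $e_j$ is a known function of $q_j$.

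The value $q_j=0$ is admissible because $7/3-1/0.57>0.57$, and every admissible value is below $(\eta+1)^2\le a^{-2}$. Raising $q_j$ by one lowers $p_j$ by at most $3/7$. Hence
\[
0.57\le p_j<0.999\quad(1\le j\le J),\qquad J=O(m),\qquad \pi_J^2=\Theta(2^{-m}).
\]
The host is the graph of this form with the largest possible $J$, all $q_j=\lceil a^{-2}\rceil$ and all $N_i=m$.

\emph{Part (a).} For a vector $u$ on one copy of the tree, put $u_{J+1}=0$ and $\xi_j=u_j+u_{j+1}/p_j$, and define
\[
Q(u)=\sum_{j=1}^Jp_j\xi_j^2+\sum_{j=1}^J\ \sum_{l\text{ pendant at }j}b\,(u_l+u_j/b)^2 .
\]
Comparing coefficients shows that
\begin{equation}\label{eq:form}
(u,u')^\top M(u,u')=Q(u)+Q(u')+(u_1+u_1')^2 .
\end{equation}
Solving backwards from $u_J=\xi_J$ gives $|u_j|\le\pi_J^{-1}\sum_i|\xi_i|$. Hence $|u|^2\le2^mm^{O(1)}Q(u)$, and $M\succeq2^{-m}m^{-O(1)}I$.

Solving forwards gives $|u_{j+1}|\le0.999(|u_j|+|\xi_j|)$, so $|u|^2=O(Q(u)+u_1^2)$. On each of the subspaces $\{u=u'\}$ and $\{u_1=0\}$ we have $(u_1+u_1')^2\ge u_1^2+u_1'^2$. The form~\eqref{eq:form} is therefore at least $\Omega(1)|(u,u')|^2$ on both.

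Passing from $\theta$ to $\delta$, with the graph fixed, changes only the diagonal of $M$, by $O(4^{-m})$. All these bounds persist, and Lemma~\ref{lem:pad} gives (a). Note that deleting $w$ leaves a padding of $H-w$ and a separate clique.

\emph{Part (b).} The degrees in $H$ are bounded, so $e_i=(\eta+\deg i)/m+O(m^{-2})$. Thus $e-M\mathbf 1/m$ has entries $O(m^{-2})$. It lies in $\{u=u'\}$, which is invariant under $M$. Hence $|M^{-1}e-\mathbf 1/m|=O(m^{-3/2})$. By Lemma~\ref{lem:pad}, all agents are active and $\delta x_i^*=(1+o(1))/m$ uniformly on $H$.

\emph{Part (c).} On the first copy let $v_j=(-1)^{j-1}\pi_j$, and let $v_l=-v_j/b$ for $l$ pendant at $j$. On the second copy take the opposite values. By~\eqref{eq:form}, $v^\top Mv=2p_J\pi_J^2$ at $\theta$. Since $|v|=O(1)$, we have $v^\top Mv=O(2^{-m})$ at $\delta$.

Outside $\{w,w'\}$ we have $|v_i|\le0.999$. So $x_H^*-x_w^*v$ lies in $[0,1]^H$, vanishes at $w$, and equals $2x^*_{w'}$ at $w'$ by symmetry. Let $\bar x$ be its extension from Lemma~\ref{lem:pad}.
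\end{proof}

\subsection{Reshuffles as measurements}

\begin{proof}[Proof of Lemma~\ref{lem:sensor}]
(a) While the leaves play $0$, the hub keeps playing $1$ and $V_A(y)$ does not decrease. By Lemma~\ref{lem:sweep}(b), $|y(U)-y^0(U)|\le|F|$. The load on each leaf is then at least $1+|F|-\delta|F|>1$, so no leaf moves.

(b) In this proof $\lesssim$ and $O^*(\cdot)$ hide factors polynomial in $n$ and $1/\kappa$. Let the hub play $z$, the leaves play $\ell_1,\dots,\ell_r$ with sum $L$, and $A$ play $y$. Put $d=d(x)$ and $\beta=1-\delta z-\delta y(U)$, so that the best response of a leaf is $\max(0,\beta)$. Up to a constant, the potential is
\begin{equation}\label{eq:Y}
Y=V_A(y)-V_A(y^0)-\tfrac12(1-z)^2+\sum_i\bigl(\beta\ell_i-\tfrac12\ell_i^2\bigr).
\end{equation}
In particular $-n^2\le Y\le L$. We claim that
\begin{equation}\label{eq:claim}
F^2+|Y|\lesssim d^2\qquad\text{whenever }Y\le1/\delta .
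\end{equation}

Let $\hat y$ maximize $V_A(y')-\delta Ly'(U)$ over $y'\ge0$. Lemma~\ref{lem:sweep}(b), with extra load $\delta L$ on $U$, gives $|y-\hat y|\lesssim d$. Comparing the optimality of $\hat y$ and $y^0$ gives $\hat y(U)\le y^0(U)$. Hence
\begin{equation}\label{eq:beta}
\beta\ge F+\delta(1-z)-O^*(d).
\end{equation}

Suppose that $\delta L\le1$. Then $|1-z-\delta L|\le d$, and
\[
L/r\ge\beta-d\ge F+\delta^2L-O^*(d).
\]
As $\delta^2\ge2/r$, we get $F+L\lesssim d$. It follows that $1-z\lesssim d$. Lemma~\ref{lem:sweep}(b), without the extra load, gives $|y-y^0|\lesssim d+L\lesssim d$, and so $|\beta|\lesssim d$. Since $\nabla V_A(y^0)=0$, formula~\eqref{eq:Y} gives $|Y|\lesssim d^2$. This proves~\eqref{eq:claim} in this case.

Suppose that $\delta L>1$. Then $z\le d$, and $\beta\ge\delta-O^*(d)$ by~\eqref{eq:beta}. If $\beta\le0$, then $1\lesssim d$. Otherwise $|\ell_i-\beta|\le d$ for all $i$. Comparing $\hat y$ with the profile obtained from $y^0$ by setting $U$ to zero gives
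\[
V_A(\hat y)\ge V_A(y^0)-\tfrac12y^0(U)^2\ge V_A(y^0)-\frac1{2\delta^2}.
\]
By~\eqref{eq:Y} and the choice of $r$,
\[
Y\ge\frac{r\delta^2}2-\frac12-\frac1{2\delta^2}-O^*(d)\ge\frac2{\delta^2}-O^*(d).
\]
So $Y\le1/\delta$ again forces $1\lesssim d$. As $F^2+|Y|\lesssim1$, this proves~\eqref{eq:claim}.

By Lemma~\ref{lem:sweep}(a), a sweep that starts with $Y\le1/\delta$ raises $Y$ by at least $(F^2+|Y|)/\poly(n,K,1/\kappa)$. Thus $F^2+|Y|$ decreases geometrically while $Y<0$ and increases geometrically afterwards. After the stated number of sweeps we have $Y>1/\delta$. From then on $\delta L\ge\delta Y>1$, so the best response of the hub is $0$. She adopts it within one more sweep.
\end{proof}

\subsection{Running a program}

\begin{proof}[Proof of Proposition~\ref{pr:run}]
\emph{Construction.} Add a clock, consisting of gates $c_1,\dots,c_\Lambda$ with $\Lambda=2kD(S+1)$, where $c_j$ holds the leaves of $c_{j+1}$. For $1\le s\le S+1$, the gate $c_{2kDs}$ also holds the leaves of all gates of slot $s$, and $m^2(S+1)$ new \emph{latch agents}. The program, the clock and the latch agents form the \emph{core}.

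Let $h=C_0\log m$. The probability that a given agent is updated zero times, or more than $3h$ times, in a given epoch is at most $2e^{-h}$. Choose $C_0$ so that, with probability $1-O(m^{-2})$, this happens for no core agent in any epoch that begins before $m\Lambda$.

Finally, attach $m^{C_1}$ \emph{starters} to each core agent who is not a hub. A starter is a copy of $K_{1,r}$ whose center is also adjacent to that agent. The resulting graph is connected.

\emph{Initialization.} Call a starter \emph{good} if its leaves have total initial activity at most $1$, none of them is updated by time $3h$, and its center is updated before time $h$. Under either standard start, starters are good independently, each with probability at least $e^{-3rh}/(2\,r!)=m^{-O(1)}$. Choose $C_1$ so that, with probability $1-O(m^{-2})$, every core agent other than a hub has more than $3k$ good starters.

During $[h,3h]$ the center of a good starter plays at least $1-2\delta\ge2/5$, so $3k$ such centers exert a load of at least $1$. Hence all core agents other than hubs play $0$ during $[2h,3h]$. All hubs then move to $1$, and every gate is intact at time $3h$.

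With probability $1-e^{-\Omega(m)}$, all leaves of starters are updated by time $m/2$, and all centers are updated during $(m/2,m)$. An updated leaf of a starter always plays at least $1-\delta$, and $r\delta(1-\delta)\ge1$. So all centers play $0$ from time $m$ on. Before then, they can only lower the best responses of their neighbors.

\emph{The clock.} Let $\omega_j$ be the first time after $3h$ at which the hubs of $c_j$ exert a total load of at most $1-\delta$ on the agents it holds. Put $t_s=\omega_{2kDs}$. Until $\omega_j$, an intact gate whose leaves are held by $c_j$ stays intact, because each of its leaves bears a further load $\delta$ from her own hub. This proves (b).

It also shows that $\omega_{j+1}$ is no earlier than the first update of a hub of $c_{j+1}$ after $\omega_j$. By the strong Markov property, the increments $\omega_{j+1}-\omega_j$, with $\omega_0=3h$, dominate independent exponential variables of mean $1/k$. So, with probability $1-e^{-\Omega(m)}$, we have $t_1\ge D$ and $t_{s+1}-t_s\ge D$ for all $s$.

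After time $m$, if $j=1$ or $c_{j-1}$ has tipped, every leaf of $c_j$ has best response at least $1-\delta$ forever. Then $c_j$ tips within two full epochs. Hence $\omega_\Lambda\le m+h+2h\Lambda<m\Lambda-2h$, which proves (a).

\emph{The latches.} With probability $1-O(m^{-2})$, for every $s$, at least $r$ distinct latch agents of $c_{2kDs}$ are updated after $t_s$ and before the next update of any hub of that gate. Each of them then plays at least $\delta$, and together they put a load of at least $r\delta^2\ge1$ on each hub. From then on the hubs can only move to $0$, and these latch agents stay at level at least $\delta$. So $c_{2kDs}$ has tipped by time $t_s+2h$. This proves (c).

\emph{Part (d).} Up to time $3h$, a good starter has a leaf at level at most $1/r$ whose best response is at least $0.7$. So $d\ge1/2$.

Now consider any profile with $d\le1/(10n)$. The leaves of starters play at least $1/2$, so their centers have best response $0$ and play at most $d$. By induction on $j$, the leaves of $c_j$ play at least $1-\delta-nd-d\ge1/2$, and its hubs play at most $d$. For $j=\Lambda$ this is impossible during $[3h,\omega_\Lambda)$.

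\emph{Part (e).} We use induction on $s$. If an input has fired or the sensor stays intact, the leaves of the gate bear a load of at least $1$ from $t_s$ on. The gate then stays intact.

Otherwise, the inputs stay intact forever. After $t_s+2h$, the only neighbors of a leaf that can be active are her own hub and the leaves of later gates. The latter play $0$ until $t_{s+1}$. In three consecutive epochs, the leaves reach at least $1-\delta$, the hubs move to $0$, and the leaves move to $1$. This is complete by $t_s+6h<t_{s+1}$. The leaves then keep their hubs and the adjacent leaves of later gates at $0$, so they stay at $1$ forever.
\end{proof}

\subsection{The main results}

Throughout this subsection we work on the event of Proposition~\ref{pr:run}. For a set of $n'$ agents of the program, each epoch in part (a) of that proposition is an $mn'$-sweep and has length at most $m$. We may therefore choose $D$, as a polynomial depending only on the sizes of the hosts, so that every slot contains the number of sweeps required below.

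\paragraph{One comparison.}
Suppose that earlier logic gates encode a number $\theta\in\I$ with $|\delta-\theta|\ge2^{-2m-2}$. Take a sensor of a later slot $s$, with ballast hosts. Let a NOR circuit of polynomial size, placed in slots up to $s-2$, release in every copy the subgraph that Lemma~\ref{lem:ballast} selects for $\theta$ and $\tau=1-\theta$.

The margin $F(\delta)=1-\delta-W(\delta)$ satisfies $|F(\theta)|\le2^{-3m}$ and $F'\le-1/2$. Hence $F(\delta)$ has the sign of $\theta-\delta$, and $|F(\delta)|\ge2^{-2m-4}$.

During $[t_{s-1},t_s]$ each ballast is isolated. By Lemma~\ref{lem:sweep}(b), its potential at $t_s$ is within $2^{-10m}$ of the maximum. If $\delta>\theta$, the sensor stays intact forever by Lemma~\ref{lem:sensor}(a). If $\delta<\theta$, each star together with its ballast is isolated during $[t_s+2h,t_{s+1}]$, and Lemma~\ref{lem:sensor}(b) shows that the sensor tips by $t_{s+1}$. Later loads on its hubs change nothing, since their best responses are already $0$. In both cases Proposition~\ref{pr:run}(e) continues to apply. A logic gate of slot $s+1$ with no inputs, whose leaves are held by this sensor, fires exactly if $\delta<\theta$.

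\begin{proof}[Proof of Theorem~\ref{th:digits}]
Binary search over $\I\cap2^{-m}\mathbb Z$ determines $b$ with $O(m)$ comparisons, each of the kind just analyzed. A further circuit computes $\chi(b)$. The distinguished agent is a leaf of its output gate. With probability $1-e^{-\Omega(m)}$, a period of length $\poly(m)$ contains at most $\poly(m)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The graph.} We build two programs, one for each of the grids
\[
\I\cap4^{-m}\mathbb Z\qquad\text{and}\qquad\I\cap4^{-m}(\mathbb Z+\tfrac12).
\]
Each runs a binary search over its grid, designed to output a grid point $\theta$ with $|\theta-\delta|\le4^{-m}$.

The last slot $S$ contains a final sensor, which holds no agents. Its host is the disjoint union of a resonator host and a ballast host. The marked agents are $w'$ and those of the ballast host. Circuits in slots up to $S-2$ release the resonator for $\theta$, except for $w$, and the ballast for $\theta$ and
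\[
\tau=1-\theta-\frac3{2m}.
\]
The copies of $w$ are held by a logic gate of slot $S$ with no inputs and no sensor.

Apply Proposition~\ref{pr:run} to each program. Let $G_m$ be the union of the two graphs, joined by one edge between centers of starters. This edge does not affect the proof of the proposition, since its two endpoints play $0$ from time $m$ on and $3k$ good starters per agent suffice. All steps of the construction take time $\poly(m)$.

Every $\delta\in\I$ is at distance at least $2^{-2m-2}$ from one of the grids. We consider the corresponding program. All its comparisons are correct, so Lemma~\ref{lem:res} applies. We follow one star of the final sensor; the same estimates hold for each of the $k$ stars. Below, $x$ and $V$ refer to its resonator, and $E=V(x^*)-V(x)$.

\emph{The state at time $t_S$.} During $[t_{S-1},t_S]$, both the ballast and the resonator without $w$ are isolated and have $B\succeq\Omega(1)I$. At time $t_S$ their potentials are within $2^{-10m}$ of their maxima. The profile $\bar x$ is feasible in the game without $w$, and the maximum of that game lies between $V(\bar x)$ and $V(x^*)$. By Lemmas~\ref{lem:res}(c) and~\ref{lem:sweep}(b), at time $t_S$,
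\[
x_w=0,\qquad E=O(2^{-m}),\qquad |x-\bar x|=O(2^{-m/2}).
\]

While the leaves of the star play $0$, the ballast exerts a load $1-\delta-3/(2m)+O(4^{-m})$ on them, and their hub exerts a load $\delta$. Since $\delta\bar x_{w'}=(2+o(1))/m$, their total load exceeds $1$ as long as
\begin{equation}\label{eq:near}
|x_{w'}-\bar x_{w'}|\le\frac1{4m}.
\end{equation}
So the star does not move before~\eqref{eq:near} first fails. The next two steps consider only times up to that moment.

\emph{The release of $w$.} During $[t_S,t_S+6h]$, the agent $w$ may bear a varying extra load from the gate that holds her. Put $Z=\max(x_w,\sqrt{2E})$. An update of any other agent of the resonator changes her action by at most $Z$ and does not increase $Z$.

The best response $f_w$ of $w$ within the resonator is at most $x_w+\sqrt{2E}\le2Z$. With the extra load, she moves to a point of $[0,f_w]$. This lowers $V$ by at most $f_w^2/2\le2Z^2$, so $Z$ grows by a factor of at most $3$. Each agent is updated at most $21h$ times in this period, and $3^{21h}=m^{O(1)}$. Throughout the period, therefore,
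\[
E\le2^{-m}m^{O(1)},\qquad |x_{w'}-\bar x_{w'}|\le2^{-m/2}m^{O(1)} .
\]

\emph{The slow drift.} After $t_S+6h$ the resonator is isolated. The squares of its subsequent changes of action sum to at most $2^{-m}m^{O(1)}$. By Cauchy--Schwarz, $j$ updates of $w'$ move her by at most $\sqrt j\,2^{-m/2}m^{O(1)}$. So~\eqref{eq:near} cannot fail before $w'$ has been updated $2^m/m^{O(1)}$ times. With probability $1-e^{-\Omega(m)}$, it holds up to a time $T^*=2^m/m^{O(1)}$.

Consequently, the hub of the star plays $1$ during $[3h,T^*]$. During $[t_{S+1},T^*]$, inequality~\eqref{eq:near} gives $|x-x^*|\ge x_{w'}^*-1/(4m)\ge1/m$. By Lemmas~\ref{lem:sweep}(b) and~\ref{lem:res}(a), some agent of the resonator is then at distance at least $2^{-m}m^{-O(1)}$ from her best response. Together with Proposition~\ref{pr:run}(d), this shows that the whole network has $d\ge2^{-m}m^{-O(1)}$ throughout $[0,T^*]$.

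\emph{The last reshuffle.} From $t_S+6h$ on, the star together with its resonator and ballast is isolated forever. Its margin is
\[
1-\delta-W(\delta)-\delta x^*_{w'}=\frac{1/2+o(1)}m>0 .
\]
Almost surely this set of agents has infinitely many disjoint $K$-sweeps, where $K$ is its size. By Lemma~\ref{lem:sensor}(b), the hub eventually plays $0$ forever.

Finally, with probability $1-e^{-\Omega(m)}$, fewer than $m$ rounds have passed at time $3h$, and at least $T^*/2$ rounds have passed at time $T^*$. The total failure probability is $O(m^{-2})$. Both claims follow for a large enough constant $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For $j\ge4$, let $C_j\ge2$ be the constant of Theorem~\ref{th:main} for $a=1/j$, and let $m_j=\lfloor(n/j^2)^{1/C_j}\rfloor$. Take the disjoint union of the corresponding graphs, over those $j$ for which $m_j$ is large enough. It has at most $n$ agents, and we add isolated agents to reach $n$.

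Given $\delta$, fix $j\ge4$ with $1/j\le\delta$. In continuous time the components evolve independently, so the preceding proof applies to the $j$th component. The conversion from time to rounds is unchanged. For large $n$ we have $2^{-n}\le2^{-m_j}/m_j^{C_j}$, and the claim holds with any $c\in(0,1/C_j)$.
\end{proof}

\end{document}
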